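\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A superpolynomial lower bound\\ for real-valued sample compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moran and Yehudayoff showed that binary classes of VC dimension $d$ have
sample compression schemes of size exponential in $d$, and this was recently
improved to a polynomial. Their exponential bound extends to real-valued
classes, where labels are recovered up to an error $\eps$ and $d$ is the
fat-shattering dimension at a scale $c\eps$.
We show that for $1/5<c<1/4$ there is no polynomial improvement:
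schemes of size $2^{O(d)}$ always exist, but for some classes every scheme
keeps $2^{\Omega(\sqrt d)}$ examples.
The lower bound allows any reconstruction map and any finite amount of side
information. For smaller $c$ we prove it for schemes that aggregate the
outputs of an arbitrary consistent learner.
The proof glues copies of one sample along a free group, and then uses
convexity to pass to a finite quotient.
\end{abstract}

\section{Introduction}

Littlestone and Warmuth~\cite{LW} asked whether the labels of a sample from
a learnable class can always be recovered from a few of its examples.
Moran and Yehudayoff~\cite{MY} proved that they can, with a number of
examples that is exponential in the VC dimension.
It is natural to ask whether compression can really be so much more
expensive than learning.
For binary labels we now know that it cannot~\cite{Cai}.
This text shows that for real labels it can.

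\subsection{Learning}

Let $F\subseteq[-1,1]^X$ be a class of functions.
An $F$-labeled sample is a pair $(Y,y)$, where $Y\subseteq X$ is finite and
$y=f|_Y$ for some $f\in F$.
A \emph{consistent learner} is a map $H$ that takes every such sample to a
function $H(Y,y)\in F$ that agrees with $y$ on $Y$.

The role of the VC dimension is played by the fat-shattering dimension of
Kearns and Schapire~\cite{KS}.
A set $Y$ is \emph{$\gamma$-shattered} if there is $a:Y\to\mathbb R$ so that
for every $\xi\in\{\pm1\}^Y$ some $f\in F$ satisfies
$\xi(x)(f(x)-a(x))\geq\gamma$ for all $x\in Y$.
The largest size of such a set is denoted $\fat_\gamma(F)$.
These dimensions govern uniform convergence and learning~\cite{ABCH}.
We bound them through the \emph{Rademacher average}
$$\mathbb E_{\xi}\ \sup_{f\in F}\ \frac1n\sum_{i=1}^n\xi_if(x_i),$$
where $\xi$ is uniform in $\{\pm1\}^n$.
If it is smaller than $\gamma$ for all $x_1,\ldots,x_n$, then
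$\fat_\gamma(F)<n$.

\subsection{Compression}

\paragraph{Definition.}
An \emph{$\eps$-approximate sample compression scheme} for $F$, with kernel
size $k$ and a finite set $I$ of side information, is a pair of maps
$\kappa,\rho$.
\begin{description}
\item[($\kappa$)] The compression map takes an $F$-labeled sample to a list
of at most $k$ of its labeled examples and an element of $I$.
\item[($\rho$)] The reconstruction map takes such a message to a function
from $X$ to $\mathbb R$. For every $F$-labeled sample $(Y,y)$, the function
$\rho(\kappa(Y,y))$ is within $\eps$ of $y$ at every point of $Y$.
\end{description}
The size of the scheme is $k+\log|I|$, with logarithms in base $2$.

\paragraph{Previous constructions.}
The scheme of~\cite{MY} for binary classes has size $2^{O(d)}$.
It outputs a majority vote of hypotheses produced by a learner.
Hanneke, Kontorovich and Sadigurschi~\cite{HKS} replaced the majority by a
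median. For fixed $\eps$ they obtained $\eps$-approximate schemes of size
exponential in $\fat_{c\eps}(F)$, where $c>0$ is a constant.
Cai et al.~\cite{Cai} recently reduced the binary bound to
$O(d^2\log^2d)$, and it has since been improved to $O(d^2)$
(see the account in~\cite{HS}).
This raises the question of a polynomial bound for real-valued classes.
A related question, about average loss in the agnostic setting, is asked
in~\cite{AHKS}.

\paragraph{Previous lower bounds.}
The superpolynomial lower bounds that we know of are of two kinds.
The first kind restricts the scheme.
For example, Hanneke and Shaeiri~\cite{HS} showed that proper schemes may
need size $2^{\Omega(d)}$, which matches a construction of
Chernikov~\cite{Che}.
The second kind concerns settings in which no bound in terms of the
dimension exists at all, such as partial classes~\cite{AHHM} and classes
with infinitely many labels~\cite{Pab}.
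Writing $0$ for ``undefined'' in the classes of~\cite{AHHM} shows that
$\fat_{c\eps}$ gives no bound when $c>1/2$.

\subsection{Our contribution}

Our main theorem applies to all schemes, and it holds at scales at which
the dimension does bound the size.

\begin{theorem}[Lower bound]
\label{thm:lower}
For every $c>1/5$ there is $\alpha>0$ so that the following holds for all
$0<\eps<1$ and all large $d$.
There is a countable class $F$ with $\fat_{c\eps}(F)\leq d$ for which every
$\eps$-approximate sample compression scheme has kernel size at least
$2^{\alpha\sqrt d}$.
\end{theorem}

\begin{theorem}[Upper bound]
\label{thm:upper}
Fix $0<c<1/4$ and $0<\eps<1$. Every class $F$ with
$\fat_{c\eps}(F)\leq d$, where $d\geq1$, has an $\eps$-approximate sample
compression scheme of size $2^{O(d)}$.
\end{theorem}

For $c=2/9$, say, the optimal size therefore lies between
$2^{\Omega(\sqrt d)}$ and $2^{O(d)}$.
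Theorem~\ref{thm:upper} is the argument of~\cite{MY,HKS} with attention to
the scale, and we include it to show that the two ranges overlap.

At smaller scales we prove the same lower bound for a family of schemes.

\begin{theorem}[All scales]
\label{thm:all}
For every $\gamma>0$ there is $\alpha>0$ so that for all large $d$ there are
a finite set $X$, a class $F\subseteq[0,1]^X$ with $0\in F$ and
$\fat_\gamma(F)\leq d$, and a consistent learner $H$ with the following
property. For every $T\subseteq X$ of size at most $2^{\alpha\sqrt d}$ there
is $x\in X$ so that $H(Y,y)(x)=1$ for all $F$-labeled samples $(Y,y)$ with
$Y\subseteq T$.
\end{theorem}

So no weighted mean or median of these hypotheses approximates the all-zero
sample on $X$, even if the learner is run on all labelings of the kept
points, as is done in~\cite{Cai}.

These results fall short in two ways. We do not prove
Theorem~\ref{thm:lower} for $c\leq1/5$, and we do not settle the conjecture
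of Floyd and Warmuth~\cite{FW} that binary classes have schemes of size
$O(d)$.

\paragraph{Proof background and overview.}
A class is hard to compress if any $k$ examples of a sample also belong to
many other samples that disagree with it. Such a system of samples is easy
to build. The difficulty is to extend each of them to a function on the
whole domain while keeping the dimension far below $k$.

We first solve a game on a single sample. An opponent repeatedly freezes the
values at $k$ points, and we must push the value at a further point to the
extreme. We give a randomized strategy whose state is described by
$O(\log^2k)$ bits on average, however long the game lasts.
We then glue samples in a tree-like way, and extend the labels of each
sample outwards by playing the game.
A tree of samples is easy to compress, since the reconstruction map can
choose a root, so the last step passes to a finite quotient.
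Real values are essential here. A bound on Rademacher averages is a convex
constraint, and this allows to replace a measurable solution on a compact
group by a locally constant one.

Finite structures that are locally tree-like are studied in~\cite{HL,Otto}.
As in~\cite{HS}, the final step draws a random sample of bounded size and
takes a union bound over the positions that a scheme may keep.

\section{Preliminaries}

\paragraph{Domination.}
The following graphs were constructed to prove lower bounds on the support
of approximate equilibria.

\begin{theorem}[Anbalagan et al.~\cite{Anb}]
\label{thm:digraph}
For all $k,K$ there is a finite directed graph with no directed cycle of
length at most $k$, in which every set of at most $K$ vertices has a common
in-neighbor.
\end{theorem}

\paragraph{Free groups.}
Let $H_1,\ldots,H_s$ be subgroups of a group $\Gamma$. A \emph{left system}
is a finite set of equations of the forms $yH_i=y'aH_i$ and $yH_i=aH_i$,
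where $y,y'$ are unknowns and $a\in\Gamma$.

\begin{theorem}[Herwig and Lascar {\cite[Theorem 3.3]{HL}}]
\label{thm:HL}
Let $H_1,\ldots,H_s$ be finitely generated subgroups of a finitely generated
free group. If a left system has no solution, then there are subgroups
$K_i\supseteq H_i$ of finite index so that it still has no solution when
each $H_i$ is replaced by $K_i$.
\end{theorem}

\paragraph{Chordal graphs.}
A graph is \emph{chordal} if it has no induced cycle of length at least four.
A finite graph is chordal if and only if it is the intersection graph of
subtrees of a tree~\cite{Gav}. Finitely many pairwise intersecting subtrees
have a common vertex (the Helly property).
For a set of vertices $C$, denote by $\partial C$ the set of vertices outside
$C$ that have a neighbor in $C$. The next facts are standard.

\begin{lemma}
\label{lem:chordal}
The following hold in every chordal graph, finite or not. Let $C$ be a
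nonempty connected set.
\begin{enumerate}[(i)]
\item If $u\notin C\cup\partial C$, then the neighbors of $u$ in
$\partial C$ form a clique.
\item If $\Sigma\subseteq\partial C$ is a finite clique, then some vertex of
$C$ is adjacent to all of $\Sigma$.
\item For every finite list of vertices there is a clique after whose
removal each component contains at most half of the list.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Two nonadjacent neighbors, a shortest path between them through $C$, and
$u$ would form an induced cycle.

(ii) Let $v_0\in C$ have the most neighbors in $\Sigma$, and assume that it
misses $u\in\Sigma$. Let $v_0,\ldots,v_s$ be a shortest path in $C$ to a
neighbor of $u$. Every neighbor $u'\in\Sigma$ of $v_0$ is adjacent to $v_s$,
since otherwise its last neighbor $v_i$ on the path gives an induced cycle
$u',v_i,\ldots,v_s,u$. So $v_s$ has more neighbors in $\Sigma$ than $v_0$.

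(iii) We need a clique that meets all finite connected sets that contain more
than half of the list. Such sets pairwise intersect, so for finitely many of
them the clique is given by a representation by subtrees and the Helly
property. The general case follows by compactness.
\end{proof}

\paragraph{Thresholds.}
The next Ramsey-type lemma says that a random threshold is hard to guess.

\begin{lemma}
\label{lem:threshold}
For every $w\geq1$ there are a finite linearly ordered set $Z$, an integer
$q$, and tuples $z^\omega_1<\cdots<z^\omega_{2w}$ in $Z$ for
$\omega\in\mathbb Z_q$, so that the following holds.
Let $\sigma_\omega(z)$ be $1$ if $z\geq z^\omega_{w+1}$ and $-1$ otherwise.
Every $\chi:Z\to\{\pm1\}$ agrees with $\sigma_\omega$ on the tuple $z^\omega$
for at most a fraction $2\cdot4^{-w}$ of all $\omega$.
\end{lemma}

\begin{proof}
Let $s=(2w4^w)^2$, and order $Z=[2w]^s$ lexicographically.
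Choose a uniform length in $\{0,\ldots,s-1\}$, a uniform word $u$ of this
length, and independently for each $j\in[2w]$ a uniform extension $z_j\in Z$
of $uj$. Let $\pi(u)$ be the fraction of extensions of $u$ on which $\chi=1$.
Along a random word $\pi$ is a martingale in $[0,1]$, so its expected squared
increments sum to at most $1$. Hence
$\mathbb E\sum_j|\pi(uj)-\pi(u)|\leq2w/\sqrt s=4^{-w}$.
Given $u$, the probability of agreement is at most
$\pi(u)^w(1-\pi(u))^w+\sum_j|\pi(uj)-\pi(u)|$, and the first term is at most
$4^{-w}$. All probabilities are rational, so the tuples can be listed with
repetitions to make the distribution uniform.
\end{proof}

\section{A class that is hard to compress}

Fix $k\geq2$ and $0<\eta<1/4$. In this section, constants in $O(\cdot)$
depend only on $\eta$. Set
$$h=\lceil1/\eta\rceil,\qquad r=\lceil\log(k+1)\rceil+2,\qquad
K=(2k)^{r+1},$$
so that $\log K=O(\log^2k)$.

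\subsection{A game on one sample}

Let $V$ be the vertex set of the graph from Theorem~\ref{thm:digraph}.
Its elements are called \emph{names}.
A \emph{profile} is a map $\ell:V\to\{0,1,2,\ldots\}\cup\{\infty\}$.
It is \emph{small} if $\ell(v)\leq r$ for at most $K$ names $v$.
Write $\ell\preceq\ell'$ if $\ell(v)\leq\ell'(v)$ whenever $\ell'(v)\leq r$.

A \emph{role} is a pair $x=(v_x,\ell_x)$ of a name and a profile with values
in $\{0,\ldots,r,\infty\}$, so that
\begin{itemize}
\item there is an edge from $v_x$ to every $v$ with $\ell_x(v)<\infty$, and
\item for each $a\leq r$, at most $(2k)^{a+1}$ names $v$ have
$\ell_x(v)\leq a$.
\end{itemize}
Let $R$ be the finite set of roles. For $T\subseteq R$ define
$$\ell_T(v)=\begin{cases}0&\text{if $v=v_t$ for some $t\in T$,}\\
1+\min_{t\in T}\ell_t(v)&\text{otherwise,}\end{cases}$$
with $\ell_\emptyset=\infty$.
A role $x$ \emph{dominates} $T$ if $\ell_x\preceq\ell_T$.
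This holds if and only if $x$ dominates $\{t\}$ for each $t\in T$.
The graph gives three properties.
\begin{itemize}
\item No role dominates itself, and no two roles dominate each other.
\item Every $T$ of size at most $k$ is dominated by some role $x(T)$.
Indeed, at most $k+k(2k)^a\leq(2k)^{a+1}$ names have $\ell_T\leq a$.
Replace the values of $\ell_T$ above $r$ by $\infty$, and take a common
in-neighbor of the remaining names.
\item Every nonempty $B\subseteq R$ of size at most $k$ has a member whose
name $m(B)$ satisfies $\ell_t(m(B))=\infty$ for all $t\in B$.
Indeed, the names of the members of $B$ span no directed cycle.
\end{itemize}
Set $m(\emptyset)=*$, a new symbol, and let $\ell(*)=0$ for every profile.

A \emph{history} is a sequence $\tau=(T_1,\ldots,T_n)$ of sets of at most $k$
roles. The next lemma assigns a function $\Phi_\tau$ to each history.
When $\tau$ is understood, $\Phi_j$ denotes the function of its prefix of
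length $j$.

\begin{lemma}[Strategy]
\label{lem:game}
There are maps $\Phi_\tau$ from profiles to $[0,1]$, with $\Phi_0=0$, so that
for every history of length $n\geq1$:
\begin{enumerate}[(1)]
\item If $\ell\preceq\ell'$ then $\Phi_n(\ell)\geq\Phi_n(\ell')$.
\item $\Phi_n(\ell_{T_n}+1)=1$.
\item If $\Theta\subseteq T_n$ then
$\Phi_n(\ell_\Theta)\geq\Phi_{n-1}(\ell_\Theta)$.
\item If $t\in T_j$ for all $b<j\leq n$, then
$\Phi_b(\ell_t)\leq\Phi_n(\ell_t)\leq\Phi_b(\ell_t)+\eta$.
If moreover $b=0$, then $\Phi_n(\ell_t)=0$.
\end{enumerate}
In addition:
\begin{enumerate}[(1)]
\setcounter{enumi}{4}
\item For all small profiles $\ell_1,\ldots,\ell_s$ there is a set of
$(sK)^{O(1)}$ vectors $\psi\in\mathbb R^s$ so that for every history $\tau$
one of them satisfies $\sum_i|\Phi_\tau(\ell_i)-\psi_i|\leq\eta^2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain a random rooted tree and a \emph{current path} that starts at the
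root. Each node other than the root has a \emph{mark} $m\in V\cup\{*\}$ and a
\emph{rank} $a\in[r]$. Initially there is only the root, whose birth time is
defined to be $1$. At time $j=1,\ldots,n$ do the following.
\begin{enumerate}[(a)]
\item Delete every node with $\ell_{T_j}(m)>a+1$, together with its
descendants.
\item Cut the current path just above its first node with
$\ell_{T_j}(m)\geq a$, if there is one.
\item Extend the current path by new nodes, born at time $j$, until it has
depth $h$. A new child of a node born at time $i$ gets the mark
$m(T_i\cap\cdots\cap T_j)$ and an independent rank, which is at least $a$
with probability $2^{1-a}$ for each $a\in[r]$.
\end{enumerate}
A profile $\ell$ \emph{reaches} a node if $\ell(m)\leq a$ holds at that node
and at all of its ancestors other than the root.
Let $\Phi_\tau(\ell)$ be $1/h$ times the expected largest depth that $\ell$
reaches in the tree at time $n$.

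Item (1) holds since ranks are at most $r$.
At the end of time $n$, all nodes of the current path satisfy
$\ell_{T_n}(m)\leq a-1$, which gives (2).
If $\ell_{T_j}\leq\ell+1$, then no node that $\ell$ reaches is deleted at
time $j$. This gives (3) and the first inequality of (4).
For the rest of (4), consider a node whose parent was born after time $b$.
Its mark is $m(B)$ for a set $B$ that contains $t$, so $\ell_t$ does not
reach it. Thus every node other than the root that $\ell_t$ reaches at time
$n$ has a parent that $\ell_t$ reached at time $b$, and if $b=0$ there is no
such node.

For (5) we show that the tree is small on average.
Fix $\tau$, and condition on the process up to the birth of a node $u$,
including its rank. This determines whether $u$ survives to time $n$, and the
last time $n'\leq n$ at which $u$ is on the current path.
A child of $u$ with mark $m(B)$ is replaced on the path by another child only
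if the intersection $B$ has lost an element. So $u$ has at most $k+1$
children over time.

A child of $u$ born at time $j$ has a mark $m$ that is determined by $j$.
Let $e=\max_{j\leq i\leq n'}\ell_{T_i}(m)$.
The child can survive only if its rank $a$ is at least $e-1$, and it is the
last child of $u$ if $a\geq e+1$. For every value of $e$,
$$\Pr[a\geq e-1]\leq4\Pr[a\geq e+1]+2^{2-r}.$$
Multiply by the probability that a child is born at time $j$, and sum over
$j$. Since there is only one last child, the expected number of surviving
children of $u$ is at most $4+(k+1)2^{2-r}\leq5$.
The expected number of nodes at time $n$ is therefore at most $2\cdot5^h$.

With probability at least $1-\eta^2/2$ the tree has at most
$4\cdot5^h/\eta^2=O(1)$ nodes.
The profiles $\ell_1,\ldots,\ell_s$ distinguish between at most $sK+2$ marks,
so such trees give $(sK)^{O(1)}$ vectors of normalized depths.
Assign the zero vector to larger trees.
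The average of $\lceil4/\eta^4\rceil$ independent copies of this random
vector is at expected $\ell_1$ distance at most $\eta^2s$ from
$(\Phi_\tau(\ell_i))_i$. There are $(sK)^{O(1)}$ possible averages.
\end{proof}

We record three consequences of (1) and (2):
\begin{equation}
\label{eqn:full}
\begin{aligned}
\Phi_n(\ell_x)&=1&&\text{if $x$ dominates $T_n$,}\\
\Phi_n(\ell_\Theta)&=1&&\text{if $T_n\subseteq\Theta$,}\\
\Phi_n(\ell_{\{x\}})&=1&&\text{if $x\in T_n$ dominates $T_n\setminus\{x\}$.}
\end{aligned}
\end{equation}
In each case the profile is $\preceq\ell_{T_n}+1$.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $X=R$. For a history $\tau$ let $f_\tau(x)=\Phi_b(\ell_x)$, where $b$ is
the last index with $x\notin T_b$, or $0$ if there is none.
Let $F$ be the set of these functions. The empty history gives the zero
function. By (4), $f_\tau(x)$ is within $\eta$ of $\Phi_\tau(\ell_x)$.
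A set of $M$ vectors in $[-1,1]^s$ has Rademacher average at most
$\sqrt{2\ln M/s}$. So by (5), the Rademacher average of $F$ on
$s=O(\log^2k)$ points is at most $3\eta$. Choose $\eta<\gamma/3$.

For $|Y|\leq k$, pick $\tau$ with $f_\tau|_Y=y$ and let
$H(Y,y)=f_{(\tau,Y)}$. This function agrees with $f_\tau$ on $Y$.
On larger samples let $H$ be any consistent choice.
If $Y\subseteq T$ and $|T|\leq k$, then $x(T)$ dominates $Y$ and is not in
$Y$, so $H(Y,y)(x(T))=1$ by~\eqref{eqn:full}.
\end{proof}

\subsection{Gluing samples}

Fix $w$, and take $Z,q,\sigma_\omega$ from Lemma~\ref{lem:threshold}.
Let $\Gamma$ be the free group with a generator $s_T$ for each
$T\subseteq R$ of size less than $k$. For a role $x$ let
$$\Gamma_x=\langle s_T:\ x\in T\text{ or }x=x(T)\rangle,$$
and let $\theta_x:\Gamma\to\mathbb Z_q$ be the homomorphism that maps $s_T$
to $1$ if $x=x(T)$ and to $0$ otherwise.
Let $G$ be the profinite completion of $\Gamma$, and let $G_x$ be the closure
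of $\Gamma_x$. Each $\theta_x$ extends continuously to $G$.

Elements of $G$ are called \emph{worlds}.
A \emph{line of role $x$} is a coset $gG_x$, tagged by $x$.
Each world $g$ lies on one line of each role. Denote the set of these lines
by $W(g)$. The \emph{value} in $g$ of the line of role $x$ is $\theta_x(g)$.
Later on, every line will carry a copy of $Z$, and every world will be a
sample that labels each of its lines by the threshold of its value.

Let $\cL$ be the graph whose vertices are the lines, two distinct lines being
adjacent if they intersect. The lines in a clique have distinct roles.
When we apply profiles, histories or domination to lines, we mean their roles.

\begin{lemma}
\label{lem:glue}
\begin{enumerate}[(i)]
\item Two distinct worlds share at most $k$ lines.
\item If two worlds share a line $p$ and give it different values, then $p$
dominates all other lines that they share.
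\item The graph $\cL$ is chordal, and every clique is contained in some
$W(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The continuous endomorphism of $G$ that fixes the generators in $\Gamma_x$
and kills the other generators fixes $G_x$ pointwise.
By composing these maps we see that $\bigcap_{x\in A}G_x$ is contained in the
closed subgroup generated by the $s_T$ with $A\subseteq T\cup\{x(T)\}$.
If $|A|>k$ there is no such generator, which proves (i).
If $A=\{x,x'\}$ with $x'\neq x$, and $\theta_x$ is nonzero on such a
generator, then $x=x(T)$ and $x'\in T$. This proves (ii).

For (iii), let $p_1,\ldots,p_s$ be distinct lines, of roles
$x_1,\ldots,x_s$. By compactness there is an open normal subgroup $N$ so
that whenever some of the $p_i$ have empty intersection, so do the
corresponding sets $p_iN$.
Choose a world on each $p_i$ and in each nonempty $p_i\cap p_j$.
For each chosen world $g$ introduce an unknown $y_g\in\Gamma$.
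Require that $y_g\in gN$, and that $y_g\Gamma_{x_i}=y_{g'}\Gamma_{x_i}$
whenever $g,g'\in p_i$.
This is a left system for the finitely generated subgroups $N\cap\Gamma$ and
$\Gamma_x$. If they are replaced by larger subgroups of finite index, then it
is solved by any elements $y_g$ that are close enough to the worlds $g$.
By Theorem~\ref{thm:HL} it has a solution.

We get cosets $p_i'\subseteq p_iN$ of $\Gamma_{x_i}$ in $\Gamma$, two of which
intersect if and only if the corresponding lines do.
Each $p'_i$ is a subtree of the Cayley tree of $\Gamma$. So the lines do not
form an induced cycle of length at least four.
If they form a clique, then the $p_i'$ have a common element, and by the
choice of $N$ so do the $p_i$.
\end{proof}

\paragraph{Routes.}
Let $g$ be a world and $p$ a line. Put $U_0=W(g)$.
As long as $p\notin U_{j-1}$, let $C_j$ be the component of $p$ in
$\cL-U_{j-1}$, and let
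$$\Sigma_j=\partial C_j,\qquad
U_j=\Sigma_j\cup\{u\in C_j:\ u\text{ is adjacent to all of }\Sigma_j\}.$$
Note that $\Sigma_j\subseteq U_{j-1}$ and $C_{j+1}\subseteq C_j$.
If $b$ is the first index with $p\in U_b$, we call
$(\Sigma_1,\ldots,\Sigma_b)$ the \emph{route} from $g$ to $p$.

\begin{lemma}
\label{lem:route}
The process stops. Each $\Sigma_j$ is a clique of size at most $k$, and
$C_j$ meets $U_j$. If $b\geq1$ and $u\in U_0\cup\cdots\cup U_{b-1}$ is not
adjacent to $p$, then $\Sigma_b=\partial E$, where $E$ is the component of
$u$ after $p$ and its neighbors are removed from $\cL$.
\end{lemma}

\begin{proof}
We show by induction that $\Sigma_j$ is a clique, and that some
$u_j\in U_{j-1}\setminus\Sigma_j$ is adjacent to all other lines of
$U_{j-1}$. For $j=1$, the set $W(g)$ is a maximal clique, so
$\Sigma_1\neq W(g)$ by Lemma~\ref{lem:chordal}(ii).
For $j>1$, no line of $C_j$ is adjacent to all of $\Sigma_{j-1}$, so by the
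same lemma there is $u_j\in\Sigma_{j-1}\setminus\Sigma_j$.
It is adjacent to the rest of $U_{j-1}$, and so $\Sigma_j$ is a clique by
Lemma~\ref{lem:chordal}(i).

By Lemma~\ref{lem:chordal}(ii) there is $v\in C_j\cap U_j$.
It is not adjacent to $u_j$. So the cliques $\Sigma_j\cup\{v\}$ and
$\Sigma_j\cup\{u_j\}$ belong to distinct worlds, and $|\Sigma_j|\leq k$.

Assume that the process does not stop. The sets $C_j\cup\Sigma_j$ decrease,
so a line that leaves $\Sigma_j$ never returns. Hence some $\Sigma_i$
contains all lines that belong to infinitely many $\Sigma_j$.
A path in $C_i$ from $C_i\cap U_i$ to $p$ meets $\Sigma_j$ for every $j>i$.
So one of its lines belongs to infinitely many $\Sigma_j$, although it is not
in $\Sigma_i$. This is a contradiction.

Finally, let $A_j=(U_0\cup\cdots\cup U_{j-1})\setminus\Sigma_j$.
These sets are connected: $A_1$ is a clique,
$A_{j+1}=A_j\cup(U_j\setminus\Sigma_{j+1})$, and $u_{j+1}$ is adjacent to
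$u_j$ and to the rest of $U_j$.
The line $p$ and its neighbors lie in $C_b\cup\Sigma_b$, which is disjoint
from $A_b$, and they include $\Sigma_b$.
So $E$ contains $A_b$ and is disjoint from $C_b\cup\Sigma_b$.
It follows that $\partial E\subseteq\Sigma_b$, and equality holds because
$u_b\in E$.
\end{proof}

\paragraph{The functions.}
For a world $g$, a line $p$ of role $x$ and $z\in Z$, define $f(g,p,z)$ as
follows. If $p\in W(g)$, let
\begin{equation}
\label{eqn:home}
f(g,p,z)=\sigma_{\theta_x(g)}(z).
\end{equation}
Otherwise let $\tau=(\Sigma_1,\ldots,\Sigma_b)$ be the route from $g$ to $p$.
If $p$ dominates $\Sigma_b$, let $f(g,p,z)=0$. If it does not, then by
Lemma~\ref{lem:glue} there are worlds that lie on $p$ and on all lines of
$\Sigma_b$, and they all give $p$ the same value $\omega$. Let
$$f(g,p,z)=\Big(\frac35-\frac25\,\Phi_\tau(\ell_x)\Big)\sigma_\omega(z).$$

\subsection{Bounding the dimension}

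We first describe how the functions $f(g,\cdot,\cdot)$ look from one fixed
world $g^*$. Let $Q=W(g^*)$.
We attach to each line $p$ a value $\omega(p)$ and a small profile
$\lambda_p$.
\begin{itemize}
\item If $p\in Q$, then $\omega(p)$ is its value in $g^*$, and
$\lambda_p=\ell_p$.
\item If $p\notin Q$, let $\Sigma^*$ be the last set on the route from $g^*$
to $p$, and let $\omega(p)$ be the value of $p$ in some world that lies on
$p$ and on all lines of $\Sigma^*$. Call $p$ \emph{null} if it dominates
$\Sigma^*$. Let $\lambda_p=\ell_{\Theta}$, where $\Theta=\Theta_p$ is the set
of neighbors of $p$ in $Q$ that $p$ dominates. This profile is small because
$\ell_p\preceq\ell_\Theta$.
\end{itemize}

\begin{claim}
\label{clm:view}
For every world $g$ there are a history $\tau$, an integer $0\leq s\leq k$
and a line $p_0$ so that the following hold, with
$\phi=\Phi_\tau(\lambda_p)$ and $y=f(g,p,z)\,\sigma_{\omega(p)}(z)$.
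\begin{enumerate}[(a)]
\item Let $p\in Q\setminus\{p_0\}$. Then either $y=1$ and $\phi=0$, or
$|y|\leq\frac15$ and $\phi=1$, or $y=\frac35-\frac25\phi'$ for some
$\phi'\geq0$ with $\phi-\eta\leq\phi'\leq\phi$.
\item Let $p$ be in a component $D$ of $\cL-Q$ that is disjoint from $W(g)$.
If $p$ is null then $y=0$. If not, then either
$y\in[\frac15,\frac35]$, or else $y=0$, $\phi=1$ and $s\leq|\partial D|$.
Moreover, if $s\leq|\partial D|$ then $y\leq\frac35-\frac25\phi$.
\end{enumerate}
\end{claim}

\begin{proof}
If $W(g)=Q$, take the empty history and $s=0$. Assume that $W(g)\neq Q$.
Since $Q$ is a clique, the routes from $g$ to the lines of $Q$ are all
prefixes of the longest one, $\tau=(\Sigma_1,\ldots,\Sigma_n)$.
For $j\leq n$ we have $Q\setminus U_{j-1}\subseteq C_j$ and
$Q\cap U_{j-1}\subseteq\Sigma_j$. Also $Q\subseteq U_n$, and so
$\Sigma_n\subseteq Q$ by the maximality of the clique $Q$.
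Let $s=|\Sigma_n|$.
Let $j_0$ be the first index for which some line
$p_0\in Q\cap\Sigma_{j_0}$ dominates the rest of $\Sigma_{j_0}$.
If there is no such index, choose $p_0$ arbitrarily.

(a) Let $b$ be the length of the route to $p$, so that $p\in\Sigma_j$ for
$b<j\leq n$. Put $\phi'=\Phi_b(\ell_p)$. By Lemma~\ref{lem:game}(4) we have
$\phi-\eta\leq\phi'\leq\phi$, and $\phi=0$ if $b=0$.
Let $g_0=g$ and $g_n=g^*$. For $0<j<n$ let $g_j$ be a world on all lines of
the clique $\Sigma_j\cup\Sigma_{j+1}$.
If $b\geq1$ and $p$ dominates $\Sigma_b$, then $y=0$ and $\phi'=1$
by~\eqref{eqn:full}. Otherwise $f(g,p,\cdot)$ uses the value of $p$ in $g_b$,
and if this value is $\omega(p)$ we are done.

If it is not, then $g_{j-1}$ and $g_j$ give $p$ different values for some
$j>b$. By Lemma~\ref{lem:glue}(ii), $p$ dominates the rest of $\Sigma_j$.
So $j\geq j_0$, and $p$ dominates $p_0\in\Sigma_j$.
Then $p_0$ does not dominate $p$, so $p\notin\Sigma_{j_0}$ and $b\geq j_0$.
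By~\eqref{eqn:full} and Lemma~\ref{lem:game}(1),(3),
$$\phi'=\Phi_b(\ell_p)\geq\Phi_b(\ell_{\{p_0\}})
\geq\Phi_{j_0}(\ell_{\{p_0\}})=1.$$
Thus $|y|=1/5$ and $\phi=1$.

(b) Let $\tau'=(\Sigma'_1,\ldots,\Sigma'_b)$ be the route from $g$ to $p$,
with sets $C'_j,U'_j$. We have $D\subseteq C'_1$.
Assume that $D\subseteq C'_j$ and $\Sigma'_j\not\subseteq Q$.
A line of $\Sigma'_j\setminus Q$ has no neighbor in $D$, so $U'_j$ misses $D$
and $D\subseteq C'_{j+1}$. Also $C'_j\neq D$, so $C'_j$ meets $Q$.
Hence there is a first index $i$ with $\Sigma'_i\subseteq Q$, we have
$D\subseteq C'_i$, and by induction $C'_j=C_j$ for $j<i$.
Since $\Sigma_n\subseteq Q$, we get $i\leq n$. There are two cases.

\emph{Case 1: $C'_i$ meets $Q$.} Then $C'_i=C_i$ and $\Sigma_i\subseteq Q$,
so $Q\subseteq U_i$ and $i=n$. Thus $\tau$ is a prefix of $\tau'$, and
$Q\subseteq U'_n$. Some line of $Q$ is not adjacent to $p$.
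By Lemma~\ref{lem:route} applied to this line, $\Sigma^*$ contains all
neighbors of $p$ in $Q$, and if $b>n$ then $\Sigma'_b=\Sigma^*$.
If $b=n$, then $\Sigma'_b=\Sigma_n$ consists of neighbors of $p$ in $Q$.

\emph{Case 2: $C'_i=D$.} From index $i$ on, $\tau'$ is the route from $g^*$
to $p$, so $\Sigma'_b=\Sigma^*$. Here
$\partial D\subseteq Q\cap U_{i-1}\subseteq\Sigma_n$.
Assume that $s\leq|\partial D|$. Then $\Sigma_n=\partial D\subseteq U_{i-1}$.
This forces $i=n$, since otherwise $C_n$ is a proper subset of the connected
set $C_i$, and $\Sigma_n$ meets $C_i$.
So $\tau$ is a prefix of $\tau'$, and $\partial D\subseteq U'_n$.

In both cases $\Sigma'_b\subseteq\Sigma^*$. Therefore $y=0$ if $p$ dominates
$\Sigma'_b$, in particular if $p$ is null, and otherwise
$y=\frac35-\frac25\Phi_{\tau'}(\ell_p)$.
If $y=0$ and $p$ is not null, we are in Case 1 with $b=n$, and
$\Sigma_n\subseteq\Theta_p\subseteq\partial D$.
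Then $s\leq|\partial D|$, and $\phi=1$ by~\eqref{eqn:full}.

Finally, assume that $s\leq|\partial D|$. In both cases $\tau$ is a prefix of
$\tau'$ and $\Theta_p\subseteq U'_n$. The lines of $\Theta_p$ are adjacent to
$p$, so they belong to $\Sigma'_j$ for $n<j\leq b$.
Lemma~\ref{lem:game}(1),(3) give
$\Phi_{\tau'}(\ell_p)\geq\Phi_{\tau'}(\lambda_p)\geq\phi$.
\end{proof}

\begin{lemma}
\label{lem:rad}
There is $n=O(\log^2k)$, independent of $w$, so that for all lines
$p_1,\ldots,p_n$ and all $z_1,\ldots,z_n\in Z$,
$$\mathbb E_\xi\ \sup_{g\in G}\ \frac1n\sum_{i=1}^n\xi_if(g,p_i,z_i)
\leq\frac15+6\eta.$$
\end{lemma}

\begin{proof}
We give each world $g$ one of $M=(nK)^{O(1)}$ descriptions. A description
determines a vector $v\in[-1,1]^n$ so that
$|f(g,p_i,z_i)-v_i|\leq\frac15+\eta$ for all but $2\eta n$ indices $i$.
The Rademacher average is then at most
$\frac15+5\eta+\sqrt{2\ln M/n}$, and the lemma follows.

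The description is built in $\lceil\log(1/\eta)\rceil$ rounds, starting with
$A=[n]$. By Lemmas~\ref{lem:chordal}(iii) and~\ref{lem:glue}(iii), there is
$Q=W(g^*)$, depending only on $A$, so that each component of $\cL-Q$ contains
$p_i$ for at most half of the $i\in A$.
The clique $W(g)$ meets at most one component. Let $A'$ be the set of
$i\in A$ whose line is in that component.
Take $\tau,s,p_0$ from Claim~\ref{clm:view}, and record:
\begin{itemize}
\item the set $A'$, for which there are at most $n+1$ options, and the
number $s$;
\item the indices with $p_i=p_0$, and the values $f(g,p_i,z_i)$ at them up to
an error $\eta$. There are $O(n^2)$ options, because $f(g,p_0,\cdot)$ is a
multiple of a threshold;
\item a vector $\psi$ from Lemma~\ref{lem:game}(5) for $\tau$ and the
profiles $\lambda_{p_i}$ with $i\in A\setminus A'$.
\end{itemize}
All but a fraction $\eta$ of the $i\in A\setminus A'$ satisfy
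$|\Phi_\tau(\lambda_{p_i})-\psi_i|\leq\eta$.
For such an index with $p_i\neq p_0$, the claim places
$y=f(g,p_i,z_i)\sigma_{\omega(p_i)}(z_i)$ in a known interval.
If $p_i\in Q$, the interval is
$$[\tfrac35-\eta,1]\ \text{ if }\psi_i\leq\eta,\qquad
[-\tfrac15,\tfrac15+2\eta]\ \text{ if }\psi_i\geq1-\eta,\qquad
[\tfrac15,\tfrac35]\ \text{ otherwise.}$$
If $p_i$ is in a component $D$, the interval is $[0,\frac15+\eta]$ when $p_i$
is null, or when $s\leq|\partial D|$ and $\psi_i\geq1-\eta$. Otherwise it is
$[\frac15,\frac35]$.
All these intervals have length at most $\frac25+2\eta$. Let $v_i$ be the
midpoint times $\sigma_{\omega(p_i)}(z_i)$.
The next round works with $A'$. After the last round at most $\eta n$ indices
remain, and for them we set $v_i=0$.
\end{proof}

\subsection{Passing to a finite class}

Let $\Omega$ be the space of triples $(g,p,z)$, where the lines of role $x$
have the topology of $G/G_x$. It is compact, metrizable and totally
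disconnected.

\begin{lemma}
\label{lem:finite}
There is a locally constant $\bar f:\Omega\to[-1,1]$ that
satisfies~\eqref{eqn:home} whenever $p\in W(g)$, and satisfies
Lemma~\ref{lem:rad} with the bound $\frac15+7\eta$.
\end{lemma}

\begin{proof}
First, $f$ is universally measurable.
Adjacency is a closed relation. In the definition of $C_{j+1}$ and
$\Sigma_{j+1}$, for $j\geq1$, we may replace $U_j$ by the closed set of all
lines that are equal or adjacent to each line of $\Sigma_j$.
Then $u\in\Sigma_{j+1}$ says that some finite path from $p$ to $u$ meets this
set in $u$ only. This is a $\sigma$-compact condition on $(u,p,\Sigma_j)$,
and the same holds for $\Sigma_1$ with $g$ in place of $\Sigma_j$.
Projections preserve $\sigma$-compactness, so it is a Borel condition that a
given finite sequence is the route from $g$ to $p$.
Hence each of the countably many level sets of $f$ is analytic.

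Let $\mathcal C$ be the convex set of locally constant functions
$\Omega\to[-1,1]$ that satisfy~\eqref{eqn:home} on the closed set
$\Omega_0=\{(g,p,z):p\in W(g)\}$.
For every Borel probability measure $\nu$ on $\Omega$, the function $f$ is an
$L^1(\nu)$ limit of members of $\mathcal C$.
To see this, approximate $f$ by any locally constant function into $[-1,1]$.
Then take a clopen set $O\supseteq\Omega_0$ with $\nu(O\setminus\Omega_0)$
small, and redefine the function on $O$ as $\sigma_{\theta_x(g)}(z)$.

Let $\Upsilon$ be the compact space of tuples
$u=((p_i,z_i)_{i\leq n},(g_\xi)_{\xi\in\{\pm1\}^n})$. For a function $f'$ on
$\Omega$ put
$$\Lambda_{f'}(u)=\mathbb E_\xi\,\frac1n\sum_i\xi_if'(g_\xi,p_i,z_i).$$
We need $f'\in\mathcal C$ with $\max\Lambda_{f'}<\frac15+7\eta$.
If there is none, separate the convex set
$\{\Lambda_{f'}:f'\in\mathcal C\}$ from the open convex set of continuous
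functions on $\Upsilon$ with maximum less than $\frac15+7\eta$.
The Hahn--Banach and Riesz theorems give a probability measure $\mu$ with
$\int\Lambda_{f'}\,d\mu\geq\frac15+7\eta$ for all $f'\in\mathcal C$.
Let $\nu$ be the law of $(g_\xi,p_i,z_i)$ for $u\sim\mu$ and uniform $\xi,i$.
By Lemma~\ref{lem:rad},
$$\int\Lambda_{f'}\,d\mu\leq\int\Lambda_f\,d\mu+\|f'-f\|_{L^1(\nu)}
\leq\frac15+6\eta+\|f'-f\|_{L^1(\nu)}.$$
The last term can be made smaller than $\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\eta$ so that $\gamma=\frac15+8\eta<c$.
By compactness there is an open normal subgroup $N$ of $G$, contained in the
kernel of every $\theta_x$, so that $\bar f(g,p,z)$ depends only on $gN$, on
$pN$ with its role, and on $z$.
We obtain a finite class $F_w$, with one function for each element of $G/N$,
on the finite domain of triples $(x,pN,z)$.
By Lemma~\ref{lem:finite}, $\fat_\gamma(F_w)=O(\log^2k)$.

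For a world $g$, let $S_g$ be the sample of the $2w|R|$ points
$$\big(x,\ gG_xN,\ z^{\theta_x(g)}_j\big),\qquad x\in R,\ j\in[2w],$$
labeled $-1$ for $j\leq w$ and $1$ for $j>w$.
It depends only on $gN$, and by~\eqref{eqn:home} it is $F_w$-labeled.

Consider a scheme with kernel size less than $k$ and side information $I$.
We show that for large $w$ it gets some sign wrong.
Fix a list of fewer than $k$ positions $(x,j)$ and an element of $I$.
Together with $S_g$ they determine a message.
Let $T$ be the set of roles in the list. Replace $g$ by $gs_T^a$, for a
uniform $a\in[q]$. The lines with roles in $T$ and their values do not
change, so the message does not change.
The line of role $x(T)$ does not change either, but its value is uniform in
$\mathbb Z_q$. By Lemma~\ref{lem:threshold}, the reconstruction has the right
signs on the sample points of this line with probability at most
$2\cdot4^{-w}$.
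If $gN$ is uniform then so is $gs_T^aN$. By the union bound, the probability
that some message from $S_g$ gives all signs correctly is at most
$$(2w|R|+1)^k\cdot|I|\cdot2\cdot4^{-w},$$
which is less than $1$ for large $w$.

Let $F'$ be the union of the classes $F_w$ on disjoint domains, where each
function is $0$ outside its own domain.
A shattered set lies in one domain, because some function must be nonzero on
all of it. So $\fat_\gamma(F')=O(\log^2k)$.
Choose $\eps<\beta\leq\min\{1,c\eps/\gamma\}$ and let $F=\beta F'$.
Then $\fat_{c\eps}(F)=O(\log^2k)$.
An $\eps$-approximation of the labels $\pm\beta$ has the right signs, so
every scheme for $F$ has kernel size at least $k$.
Take $k=\lceil2^{\alpha\sqrt d}\rceil$ for a small enough $\alpha$.
\end{proof}

\section{A sample compression scheme}

Here we prove Theorem~\ref{thm:upper}. Let $\gamma=c\eps$ and
$\eta=(\eps-4\gamma)/6$. Constants may depend on $\eta$.
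We use the following result of Alon et al.~\cite{AHHM}: for every partial
binary class of VC dimension at most $d$ on $n\geq2$ points, there are
$2^{O(d\log^2n)}$ total functions so that each partial concept is extended by
one of them.

\begin{lemma}[Sampling]
\label{lem:sample}
Let $X$ be finite, let $F\subseteq[-2,2]^X$ have $\fat_\delta(F)\leq d$, and
let $\mu$ be a distribution on $X$. For an interval $J$, let $J^+$ be $J$
extended by $2\delta+2\eta$ on both sides.
There is a multiset of $O(d\log^2(2d))$ points whose uniform distribution
$\mu'$ satisfies, for all $f\in F$ and all $J$,
$$\mu(f\in J)\leq\mu'(f\in J^+)+\tfrac1{10},\qquad
\mu'(f\in J)\leq\mu(f\in J^+)+\tfrac1{10}.$$
\end{lemma}

\begin{proof}
Fix $2n$ points. For each multiple $a$ of $\eta$ in $[-2,2]$, a function $f$
defines a partial concept on them, which is $1$ where $f\geq a+\delta$ and
$0$ where $f\leq a-\delta$. Extend these concepts as above, and group together
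the functions that get the same extension for every $a$.
Functions in one group differ by less than $2\delta+\eta$ at each point.
Round $J$ outwards to multiples of $\eta$, and let $A$ be the set of points
at which some member of the group of $f$ lies in the rounded interval.
Then $\{f\in J\}\subseteq A\subseteq\{f\in J^+\}$ on the $2n$ points, and
there are $2^{O(d\log^2n)}$ such sets $A$.

Now draw two independent samples of size $n$ from $\mu$.
If the first violates one of the inequalities, then with probability at least
$1/2$ the second estimates the relevant $\mu$-probability within $1/20$.
In that case the frequencies of some $A$ in the two samples differ by at
least $1/20$. Under random swaps between the samples, this has probability
$e^{-\Omega(n)}$ for each $A$. The union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a consistent learner $H$, and let $(Y,y)$ be an $F$-labeled sample.
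Let $\mathcal H$ be the finite set of outputs of $H$ on subsamples of size
$O(d\log^2(2d))$.
Apply Lemma~\ref{lem:sample} to the class $F|_Y-y$, with $\delta=\gamma$ and
$J=\{0\}$. It shows that for every distribution on $Y$, some member of
$\mathcal H$ is within $2\gamma+2\eta$ of $y$ with probability at least
$9/10$. By the minimax theorem, there is a distribution $\mu$ on $\mathcal H$
under which this happens with probability at least $9/10$ at each $x\in Y$.

View the points of $Y$ as functions on $\mathcal H$.
By Assouad's argument~\cite{Ass}, this dual class has
$\fat_{\gamma+\eta}<2^{d+1}\lceil2/\eta\rceil$.
Indeed, in a shattered set of that size, $2^{d+1}$ hypotheses have their
levels within $\eta$ of one number. Index them by $\{\pm1\}^{d+1}$. The points
that realize the $d+1$ coordinate functions are then $\gamma$-shattered by
$F$.

Apply Lemma~\ref{lem:sample} to the dual class and $\mu$.
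We get $2^{O(d)}$ hypotheses so that at each $x\in Y$, at least $8/10$ of
them are within $4\gamma+6\eta=\eps$ of $y(x)$.
The compression keeps the union of their subsamples, and the side information
lists the subsamples. The reconstruction runs $H$ on each of them and outputs
the pointwise median.
\end{proof}

\section{Concluding remarks and questions}

We have shown that there are scales at which the fat-shattering dimension
bounds the size of sample compression, but does not bound it polynomially.
We do not know whether the right exponent there is $\sqrt d$ or $d$.
In our construction the dimension is $\log^2k$ because there are about
$\log k$ ranks, and each rank multiplies the number of names in a profile
by $2k$.

\paragraph{Smaller scales.}
Does Theorem~\ref{thm:lower} hold for every $c>0$?
Lemma~\ref{lem:game} works at all scales, and the loss is in the gluing.
The marks depend on which lines have stayed on the route for a long time,
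and far away lines can detect this. For this reason Claim~\ref{clm:view}(b)
only places their values in an interval of length $2/5$.
It remains possible that polynomial schemes exist for small $c$.
By Theorem~\ref{thm:all}, they cannot be means or medians of the outputs of
an arbitrary consistent learner.

\paragraph{Binary classes.}
We averaged twice, once over the random ranks and once in
Lemma~\ref{lem:finite}. Neither step is available for binary functions, and
by~\cite{Cai} no binary construction can give a superpolynomial bound.
Can a binary substitute for these two steps give a superlinear one?

\begin{thebibliography}{99}

\bibitem{ABCH}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler.
\newblock Scale-sensitive dimensions, uniform convergence, and learnability.
\newblock {\em J. ACM}, 44(4):615--631, 1997.

\bibitem{AHHM}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
\newblock A theory of PAC learnability of partial concept classes.
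\newblock In {\em FOCS}, 2021.

\bibitem{Anb}
Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu.
\newblock Large supports are required for well-supported Nash equilibria.
\newblock In {\em APPROX/RANDOM}, 2015.

\bibitem{Ass}
P.~Assouad.
\newblock Densit\'e et dimension.
\newblock {\em Ann. Inst. Fourier}, 33(3):233--282, 1983.

\bibitem{AHKS}
I.~Attias, S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
\newblock Agnostic sample compression schemes for regression.
\newblock In {\em ICML}, 2024.

\bibitem{Cai}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas,
D.~Wang, and M.~K. Warmuth.
\newblock Near-quadratic sample compression for all VC classes.
\newblock arXiv:2611.25011, 2026.

\bibitem{Che}
A.~Chernikov.
\newblock Proper sample compression schemes for VC classes.
\newblock arXiv:2611.40502, 2026.

\bibitem{FW}
S.~Floyd and M.~K. Warmuth.
\newblock Sample compression, learnability, and the Vapnik--Chervonenkis
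dimension.
\newblock {\em Machine Learning}, 21(3):269--304, 1995.

\bibitem{Gav}
F.~Gavril.
\newblock The intersection graphs of subtrees in trees are exactly the chordal
graphs.
\newblock {\em J. Combin. Theory Ser. B}, 16:47--56, 1974.

\bibitem{HKS}
S.~Hanneke, A.~Kontorovich, and M.~Sadigurschi.
\newblock Sample compression for real-valued learners.
\newblock In {\em ALT}, 2019.

\bibitem{HS}
S.~Hanneke and A.~Shaeiri.
\newblock Proper sample compression requires exponential size.
\newblock arXiv:2612.44200, 2026.

\bibitem{HL}
B.~Herwig and D.~Lascar.
\newblock Extending partial automorphisms and the profinite topology on free
groups.
\newblock {\em Trans. Amer. Math. Soc.}, 352(5):1985--2021, 2000.

\bibitem{KS}
M.~Kearns and R.~E. Schapire.
\newblock Efficient distribution-free learning of probabilistic concepts.
\newblock {\em J. Comput. Syst. Sci.}, 48(3):464--497, 1994.

\bibitem{LW}
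N.~Littlestone and M.~K. Warmuth.
\newblock Relating data compression and learnability.
\newblock Unpublished, 1986.

\bibitem{MY}
S.~Moran and A.~Yehudayoff.
\newblock Sample compression schemes for VC classes.
\newblock {\em J. ACM}, 63(3), 2016.

\bibitem{Otto}
M.~Otto.
\newblock Highly acyclic groups, hypergraph covers, and the guarded fragment.
\newblock {\em J. ACM}, 59(1), 2012.

\bibitem{Pab}
C.~Pabbaraju.
\newblock Multiclass learnability does not imply sample compression.
\newblock In {\em ALT}, 2024.

\end{thebibliography}

\end{document}
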